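# A Short Proof of the Oracle Property of Weighted $L_1$ Penalized Gaussian Likelihood in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The precision matrix of a spatial Gaussian process can be estimated by placing a weighted $L_1$ penalty on its modified Cholesky factor. For a fixed number of sites and a growing number of independent replicates, Zhu and Liu (2007) stated that suitably tuned adaptive weights give this estimator the oracle property. We give a short, self-contained proof. A comparison with the zero vector bounds the estimated variances, and this removes the difficulty caused by the nonconvex likelihood. The convergence rate, the exact zeros and the limit law then follow from one linear equation. The proof needs only a root-$T$ consistent pilot estimator, and it covers every fixed point of the alternating algorithm, including every global minimizer. The same equation gives the limit law for equal weights, whose original statement needs a correction.

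**Key words:** adaptive LASSO; Cholesky decomposition; oracle property; penalized likelihood; score equation

## 1 Introduction

Sparse precision matrices describe conditional independence in spatial and longitudinal data. The modified Cholesky decomposition turns their estimation into a sequence of regressions (Pourahmadi, 1999), to which Huang et al. (2006) added an $L_1$ penalty. Zhu and Liu (2007) developed a weighted version for Gaussian Markov random fields. Their main result, Theorem 2, concerns $n$ fixed sites and $T\to\infty$ replicates. It says that, with adaptive weights and suitable tuning, the zero coefficients are estimated as exactly zero with probability tending to one. The other parameters are estimated as well as if the zeros were known.

Several routes to such results are available. Knight and Fu (2000), Zou (2006) and Yuan and Lin (2007) find the limit of a rescaled criterion and use convexity to pass to its minimizer. Zhu and Liu (2007) follow this route with matrix Taylor expansions. However, their criterion is not convex (Khare et al., 2016, Lemma 1.1), so the passage to the minimizer needs a further localization argument, and the exact zeros need another. Fan and Li (2001) and Lam and Fan (2009) handle nonconvexity by constructing a good local minimizer, which is not automatically the global one. Shojaie and Michailidis (2010) and Khare et al. (2016) obtain convexity by changing the estimator.

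The argument closest to ours is that of Amann and Schneider (2018, Proposition 3 and Theorem 6). For adaptive LASSO least squares, they derive the rate from a quadratic inequality and then, as in Zou (2006), the zeros from the first-order conditions. Their criterion is convex and contains no variance parameter.

Our idea is that the variances need not be shown consistent before the coefficients are studied. They enter each regression only as a multiplier of the penalty, so a crude upper bound is enough. Such a bound is immediate, because a penalized fit is never worse than the zero fit. We then use the score equation three times: its inner product with the estimation error gives the rate, its inactive rows give the zeros, and its active rows give the limit law. The oracle estimator is the special case with weights $0$ and $\infty$, so it needs no separate theory. No Taylor remainder, localization, auxiliary optimization problem or theorem on convergence of minimizers is involved.

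Section 2 sets up the model and Section 3 derives the score equation. Section 4 states the results and relates them to the original statements. Section 5 contains some discussion, and the proofs are in the Appendix.

## 2 Methodology

Let $\mathbf Z(t)=(Z(s_1,t),\ldots,Z(s_n,t))'$, $t=1,\ldots,T$, be independent $N(0,\Sigma)$ vectors. Throughout, $n$, the ordering of the sites and the positive definite matrix $\Sigma$ are fixed, and limits are taken as $T\to\infty$. We take $T\ge n$, so that $\bar A=T^{-1}\sum_t\mathbf Z(t)\mathbf Z(t)'$ is almost surely positive definite.

Write $\Sigma^{-1}=(I-B)'D^{-1}(I-B)$, with $B=\{b_{ij}\}$ strictly lower triangular and $D=\mathrm{diag}(d_1,\ldots,d_n)$ positive. Put $b_i=(b_{ij})_{j<i}$ and $x_i(t)=(Z(s_j,t))_{j<i}$, both empty when $i=1$. Then
$$Z(s_i,t)=b_i'x_i(t)+\epsilon_i(t),\qquad \epsilon_i(t)\sim N(0,d_i)\text{ independent of }x_i(t).$$

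For a candidate pair $(C,\Delta)$ of the same form as $(B,D)$, the criterion of Zhu and Liu (2007) is
$$
\begin{aligned}
L_T(C,\Delta)&=\log|\Delta|+\mathrm{tr}\{(I-C)'\Delta^{-1}(I-C)\bar A\}+\lambda\sum_{j<i}w_{ij}|c_{ij}|\\
&=\sum_{i=1}^n\Big\{\log\delta_i+\frac{q_i(c_i)}{\delta_i}+\lambda\sum_{j=1}^{i-1}w_{ij}|c_{ij}|\Big\},
\end{aligned}\tag{1}
$$
where $\lambda\ge0$ and $q_i(c)=T^{-1}\sum_t\{Z(s_i,t)-c'x_i(t)\}^2$. The weights $w_{ij}\in[0,\infty]$ may depend on the data, and $0\cdot\infty=0$.

Let $G_i$ and $\Gamma_i$ be the leading $(i-1)\times(i-1)$ blocks of $\bar A$ and $\Sigma$, and set
$$e_i=\frac1{\sqrt T}\sum_t x_i(t)\epsilon_i(t),\qquad \eta_i=\frac1{\sqrt T}\sum_t\{\epsilon_i(t)^2-d_i\}.$$
Expanding the square gives the exact identity
$$q_i(b_i+h/\sqrt T)=d_i+\frac{\eta_i}{\sqrt T}+\frac{h'G_ih-2e_i'h}{T}.\tag{2}$$

By the central limit theorem, $W_T=\sqrt T(\bar A-\Sigma)\to_d W$, a centered Gaussian symmetric matrix whose entries have the same covariances as those of $\mathbf Z(1)\mathbf Z(1)'$. In particular $G_i\to_P\Gamma_i$. Since
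$$e_{ij}=[(I-B)W_T]_{ij}\quad(j<i),\qquad \eta_i=[(I-B)W_T(I-B)']_{ii},$$
the $e_i$ and $\eta_i$ converge jointly to limits $e_i^*$ and $\eta_i^*$, given by the same formulas with $W$ in place of $W_T$. These limits satisfy
$$e_i^*\sim N(0,d_i\Gamma_i),\qquad \eta_i^*\sim N(0,2d_i^2),\qquad\text{all independent}.\tag{3}$$
Indeed, $x_i\epsilon_i$ and $\epsilon_i^2-d_i$ are uncorrelated with each other. They also have mean zero given $x_i$, which determines the corresponding terms for all earlier rows.

## 3 Computational Algorithm

### 3.1 The Fixed Points

Huang et al. (2006) and Zhu and Liu (2007) minimize over the two arguments of (1) in turn. Call $(\hat B,\hat D)$ a *fixed point* if $\hat B$ minimizes $L_T(\cdot,\hat D)$ and $\hat D$ minimizes $L_T(\hat B,\cdot)$. By (1), this means that for every $i$,
$$\hat d_i=q_i(\hat b_i),\qquad \hat b_i\ \text{ minimizes }\ q_i(c)+\lambda\hat d_i\sum_jw_{ij}|c_j|.\tag{4}$$

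Every global minimizer is a fixed point, and a global minimizer exists. To see the latter, minimize the $i$th term of (1) over $\delta_i$. This leaves $1+\log q_i(c)+\lambda\sum_jw_{ij}|c_j|$, which is lower semicontinuous, is finite at $0$, and tends to infinity with $\|c\|$.

From now on, $(\hat B,\hat D)$ is any measurable choice of fixed point.

### 3.2 The Score Equation

Fix a row and drop the index $i$. Define
$$J=\{j:b_j\ne0\},\qquad u=\sqrt T(\hat b-b),\qquad v=-\tfrac12\sqrt T\,\nabla q(\hat b),\qquad p_j=\tfrac12\sqrt T\lambda w_j\hat d.$$
Differentiating (2), and taking one-sided derivatives in each coordinate in (4), gives
$$Gu+v=e,\qquad |v_j|\le p_j,\qquad v_j=p_j\,\mathrm{sign}(\hat b_j)\ \text{ if }\hat b_j\neq0.\tag{5}$$
If $p_j=\infty$, then $\hat b_j=0$ and the conditions on $v_j$ hold trivially.

## 4 Asymptotic Properties

All three results below assume the model of Section 2 and hold for any fixed point $(\hat B,\hat D)$, in particular for any minimizer of (1). Each theorem is deduced directly from the following lemma.

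**Lemma 1** *In a given row, suppose that $\sqrt T\lambda w_j=O_P(1)$ for all $j\in J$. Then $u=O_P(1)$, $v=O_P(1)$ and $\sqrt T(\hat d-d)=\eta+o_P(1)$.*

We first treat equal weights.

**Theorem 1** *Let $w_{ij}=1$ and $\sqrt T\lambda\to\lambda_0\in[0,\infty)$. Then $(\sqrt T(\hat B-B),\sqrt T(\hat D-D))$ converges in distribution to the unique minimizer, over strictly lower triangular $U_B$ and real diagonal $U_D$, of*
$$
\begin{aligned}
V(U_B,U_D)={}&\tfrac12\mathrm{tr}(U_DD^{-1}U_DD^{-1})+\mathrm{tr}(D^{-1}U_B\Sigma U_B')+\mathrm{tr}(UW)\\
&+\lambda_0\sum_{j<i}\{U_B(i,j)\,\mathrm{sign}(b_{ij})I(b_{ij}\ne0)+|U_B(i,j)|I(b_{ij}=0)\},
\end{aligned}
$$
*where $U=-(I-B)'D^{-1}U_DD^{-1}(I-B)-U_B'D^{-1}(I-B)-(I-B)'D^{-1}U_B$.*

This corrects Theorem 1 of Zhu and Liu (2007). There the first trace has coefficient $-1$, the second trace is absent, and $U_D$ is required to be positive. That version of $V$ is unbounded below even for $n=1$.

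We now turn to the main result. Let $(\hat B^o,\hat D^o)$ be the oracle estimator, that is, the maximum likelihood estimator subject to $c_{ij}=0$ whenever $b_{ij}=0$. Write $J_i=\{j<i:b_{ij}\ne0\}$.

**Theorem 2** *Let $\sqrt T\lambda\to0$, $T\lambda\to\infty$ and $w_{ij}=1/|\tilde b_{ij}|$, where $\sqrt T(\tilde b_{ij}-b_{ij})=O_P(1)$ for all $j<i$. Then:*

*(1). Whenever $b_{ij}=0$, we have $P(\hat b_{ij}=0)\to1$.*

*(2). $\sqrt T(\hat B-\hat B^o)\to_P0$ and $\sqrt T(\hat D-\hat D^o)\to_P0$. The two estimators therefore share their joint limit law, which is*
$$\sqrt T(\hat b_i-b_i)_{J_i}\to_d N\big(0,d_i(\Sigma_{J_iJ_i})^{-1}\big),\qquad \sqrt T(\hat d_i-d_i)\to_d N(0,2d_i^2),$$
*for $i=1,\ldots,n$, with all these limits independent.*

This contains Theorem 2 of Zhu and Liu (2007), which concerns the global minimizer under the stronger assumption $\sqrt T(\tilde b_{ij}-b_{ij})\to_P0$. We have made two points of their statement explicit.

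First, they print the weight as $1/\tilde b_{ij}$, but their definition of the penalty requires $w_{ij}\ge0$. The absolute value is needed, since a negative weight makes (1) unbounded below.

Second, the maximum likelihood estimator in part (2) is the one restricted to the true zero pattern, as in their equation (15). The claim would be false for the unrestricted estimator. For example, if $J_3=\{1\}$ and the first two variables have unit variances and correlation $r\neq0$, the limiting variance for $b_{31}$ is $d_3$. For the unrestricted estimator it is $d_3/(1-r^2)$, by Theorem 1 with $\lambda=0$.

## 5 Discussion

In this paper, the oracle property is reduced to the identity (2), the score equation (5) and the bound $\hat d\le q(0)$. The individual devices are familiar. The row decomposition (1) is in Huang et al. (2006). Comparison with the zero vector is standard for the LASSO and appears, for example, in Amann and Schneider (2018). Detecting zeros from the size of the score goes back at least to Fan and Li (2001) and Zou (2006). The map $\phi$ in the proof of Theorem 1 is a proximal map (Moreau, 1965), and Quaini and Trojani (2022) use such maps to obtain limit laws. Our contribution is to arrange these devices so that the nonconvex problem costs one line more than least squares and needs no convergence theory for minimizers.

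The results are pointwise in $\Sigma$ and require fixed $n$, as do the original ones. They do not address convergence of the alternating iteration itself. Our remarks on the original statements refer to the 2007 manuscript, and we have not compared them with the journal version.

## Appendix

**Proof of Lemma 1:** Comparing $\hat b$ with $c=0$ in (4) gives
$$\hat d=q(\hat b)\le q(0)=\bar A_{ii}=O_P(1).$$
Hence $|v_j|\le p_j=O_P(1)$ for $j\in J$. For $j\notin J$, (5) gives $u_jv_j=\sqrt T\,\hat b_jv_j\ge0$. Let $\kappa$ be the smallest eigenvalue of $G$. Multiplying $Gu+v=e$ by $u'$ yields
$$\kappa\|u\|^2\le u'Gu\le u'e-u_J'v_J\le\|u\|\,(\|e\|+\|v_J\|).$$
Since $\kappa$ has a positive limit in probability, $u=O_P(1)$, and so $v=e-Gu=O_P(1)$. Taking $h=u$ in (2) gives $\hat d=d+\eta/\sqrt T+O_P(1/T)$. ∎

**Proof of Theorem 1:** Fix a row. By Lemma 1, the common value $p$ of the $p_j$ tends in probability to $p_0=\lambda_0d/2$. Define
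$$\rho(h)=\sum_{j\in J}h_j\,\mathrm{sign}(b_j)+\sum_{j\notin J}|h_j|,\qquad \phi(y)=\mathop{\mathrm{argmin}}_h\,\{h'\Gamma h-2y'h+2p_0\rho(h)\}.$$
The function in braces is strongly convex, so $\phi$ is well defined, and $h=\phi(y)$ exactly when $y-\Gamma h\in p_0\,\partial\rho(h)$. If $h=\phi(y)$ and $\bar h=\phi(\bar y)$, adding the two subgradient inequalities gives $(h-\bar h)'\Gamma(h-\bar h)\le(h-\bar h)'(y-\bar y)$. Thus $\phi$ is Lipschitz.

By (5), we can write $v=pz$, where $|z_j|\le1$ and $z_j=\mathrm{sign}(\hat b_j)$ whenever $\hat b_j\ne0$. Since $u=O_P(1)$, with probability tending to one $\hat b_j$ has the sign of $b_j$ for all $j\in J$. On this event $z\in\partial\rho(u)$, so $u=\phi(\Gamma u+p_0z)$. Moreover,
$$\Gamma u+p_0z=e+(\Gamma-G)u+(p_0-p)z=e+o_P(1).$$
Hence $u=\phi(e)+o_P(1)$. Together with Lemma 1, this shows that, jointly over the rows,
$$\big(\sqrt T(\hat b_i-b_i),\sqrt T(\hat d_i-d_i)\big)\to_d\big(\phi_i(e_i^*),\eta_i^*\big).$$

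To identify this limit, write $h_i=(U_B(i,j))_{j<i}$ and $g_i=U_D(i,i)$. Writing out the traces gives
$$V=\sum_{i=1}^n\Big\{\frac{g_i^2-2g_i\eta_i^*}{2d_i^2}+\frac{h_i'\Gamma_ih_i-2h_i'e_i^*+\lambda_0d_i\rho_i(h_i)}{d_i}\Big\}.$$
Its unique minimizer is $h_i=\phi_i(e_i^*)$, $g_i=\eta_i^*$. ∎

**Proof of Theorem 2:** Fix a row. If $j\in J$, then $w_j\to_P1/|b_j|$. If $j\notin J$, then $\sqrt T\lambda w_j=T\lambda/|\sqrt T\,\tilde b_j|$, and the denominator is $O_P(1)$. Therefore
$$\sqrt T\lambda w_j\to_P0\quad(j\in J),\qquad \sqrt T\lambda w_j\to_P\infty\quad(j\notin J).\tag{6}$$
We use nothing else about the weights. By Lemma 1, $\hat d\to_Pd>0$, so the $p_j$ have the same limits as in (6).

For $j\notin J$, we have $v_j=O_P(1)$ and $p_j\to_P\infty$. Hence, by (5),
$$P(\hat b_j\ne0)\le P(|v_j|=p_j)\to0,$$
which proves part (1).

With probability tending to one, $u$ thus vanishes outside $J$, and the rows of (5) indexed by $J$ read $G_{JJ}u_J=e_J-v_J$. Here $|v_j|\le p_j\to_P0$. Together with Lemma 1, this gives
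$$u_J=(\Gamma_{JJ})^{-1}e_J+o_P(1),\qquad u_{J^c}=o_P(1),\qquad \sqrt T(\hat d-d)=\eta+o_P(1).\tag{7}$$

Finally, $\lambda>0$ for large $T$, and then the oracle estimator minimizes (1) with weights $0$ on the true support and $\infty$ off it. These weights also satisfy (6), so (7) holds for the oracle estimator too. Subtracting the two versions of (7) proves the first claim of part (2). The limit law follows from (7) and (3). ∎
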